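# The Optimal Rate of a Bernoulli Factory via Safe Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bernoulli factory turns tosses of a coin with unknown bias $p$ into exact tosses of a coin with bias $f(p)$. Nacu and Peres (2005) asked whether, for continuous $f$ on a closed interval $J\subset(0,1)$, the number of outputs per input can approach the entropy ratio $H(p)/H(f(p))$. We answer this question for every $J$ and $f$. No simulator has rate above

$$R(p)=\min\left\{\frac{H(p)}{H(f(p))},\ \inf_{q\in J\setminus\{p\}}\frac{D(p\|q)}{D(f(p)\|f(q))}\right\},$$

where $D$ is relative entropy. A single simulator, with no auxiliary randomness, attains $R(p)$ at almost every $p$, including every point where $f$ is differentiable. The entropy ratio can be approached throughout $J$ if and only if it equals $R$ and $f$ is asymptotically affine at every point. The construction treats exact simulation as a safe exploration problem. For $f(p)=p^2$, the test case proposed by Nacu and Peres, we obtain the optimal rate in closed form and show that it is always below the entropy ratio.

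## 1 Introduction

Von Neumann (1951) showed how to obtain fair bits from a coin of unknown bias $p$, and Elias (1972) showed that this can be done at the entropy rate. Keane and O'Brien (1994) allowed the target bias to depend on $p$. They proved that every continuous $f:J\to(0,1)$ on a closed interval $J\subset(0,1)$ can be simulated exactly.

Most later work concerns the cost of one output. Nacu and Peres (2005, Question 2) asked about a stream of outputs: given $J$ and a continuous $f$, are there simulators whose rates are arbitrarily close to $H(p)/H(f(p))$, uniformly over $p\in J$? They noted a positive answer for constant $f$ and for $f(p)=p$ or $1-p$, and suggested $p^2$ as a test case. To our knowledge, the question has remained open.

**Entropy is only one of the resources that a simulator consumes.** The outputs also carry evidence about $p$, which must come from the inputs. Using this evidence without waste raises two difficulties.

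First, an output cannot be withdrawn. The probability committed to an output word must stay below its target at every stage and for every possible bias, even one that the data make exponentially unlikely.

Second, the natural way to produce many outputs is to estimate $p$ and substitute the estimate into $f$. This is only approximately correct, and an exact repair may take far longer than the approximation did.

Our approach has parallels in the work of Chen, Huang, Ding and Paternain (2026) on safe learning from binary human feedback. They pass an empirical frequency through a nonlinear map, which they continue along its tangents because clipping would create a kink. They then use lower confidence bounds to limit each update, so that no constraint is ever crossed. We apply analogous devices, without their barrier objective, to a continuum of constraints indexed by the bias and the output. Our contributions are the following.

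- **A second obstruction.** Relative entropy limits the rate of every simulator. The limit depends on $f$ over the whole interval.
- **An optimal simulator.** One simulator meets the smaller of the two limits at almost every bias, and at every bias if $f$ is differentiable.
- **A complete answer to the question.** We characterize the continuous functions for which the entropy ratio can be approached. A single kink rules this out.
- **Explicit rates.** We compute the optimal rates for squaring and for multiplication by a constant greater than one.

## 2 Exact Simulation at a Rate

**Notation.** Fix $J=[p_-,p_+]\subset(0,1)$ with $p_-<p_+$ and a continuous $f:J\to(0,1)$. Let $H$ and $D$ denote binary entropy and relative entropy in nats. Write $B_{k,y}$ for the $\mathrm{Bin}(k,y)$ mass function and $\varphi_v$ for the $N(0,v)$ density. Choose $\mu>0$ with $x(1-x)\ge\mu$ on $J\cup f(J)$. We use the elementary relations

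$$2(x-y)^2\le D(x\|y)\le\frac{(x-y)^2}{y(1-y)},\tag{1}$$

$$\frac{B_{k,y}(j)}{B_{k,x}(j)}=\exp\big(-kD(x\|y)-(j-kx)(\operatorname{logit}x-\operatorname{logit}y)\big).\tag{2}$$

The logit is $1/\mu$-Lipschitz on each of the intervals $J$ and $f(J)$.

**Problem.** The simulator knows $J$ and $f$, and its only randomness is its input.

**Definition 1 (Simulator).** A simulator is a map from finite binary words to finite binary words that preserves the prefix order. For every $p\in J$, an i.i.d. $\mathrm{Ber}(p)$ input must produce an infinite i.i.d. $\mathrm{Ber}(f(p))$ output. Let $K_N$ be the number of outputs produced from the first $N$ inputs. The *rate* at $p$ is $\lim_N\mathbb E_pK_N/N$, when it exists.

We count input tosses only and place no restriction on computation.

**Two costs.** Define

$$\kappa_H(p):=\frac{H(f(p))}{H(p)},\qquad \kappa_D(p):=\sup_{q\in J\setminus\{p\}}\frac{D(f(p)\|f(q))}{D(p\|q)}.$$

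Let $\kappa:=\max\{\kappa_H,\kappa_D\}$ and $R:=1/\kappa$, with $1/\infty=0$. By (1), $R(p)>0$ if and only if there is a finite $M$ such that

$$|f(q)-f(p)|\le M|q-p|\qquad\text{for all }q\in J.\tag{3}$$

**Regularity.** The following weakening of differentiability determines where $R$ is attainable.

**Definition 2 (Flat and regular points).** The function $f$ is *flat*, or asymptotically affine, at $p$ if

$$\omega_p(r):=\inf_{\alpha\in\mathbb R}\ \sup_{q\in J,\ |q-p|\le r}|f(q)-f(p)-\alpha(q-p)|=o(r)\quad\text{as }r\to0.$$

The point $p$ is *regular* if $f$ is flat at $p$ and $R(p)>0$.

Every point of differentiability is regular. By Stepanov's theorem (Federer, 1969, Theorem 3.1.9), $f$ is differentiable at almost every point satisfying (3). Hence almost every $p$ is either regular or has $R(p)=0$.

## 3 Algorithm Development

We produce outputs in blocks. A block of length $k$ samples $j\sim\mathrm{Bin}(k,f(p))$ and returns a uniformly random word with $j$ ones. At any stage, define the *margins*

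$$B_{k,f(q)}(j)-\mathbb P_q(\text{the block has already selected }j),\qquad q\in J,\quad 0\le j\le k.$$

If all margins stay nonnegative and the block stops almost surely, its output law is exact. Sections 3.1 and 3.2 assume access to fair bits, and Section 3.3 extracts those bits from the input.

### 3.1 Lower confidence bounds

For an integer level $\ell\ge1$, put $\delta_\ell:=2^{-\ell}$ and $N_\ell:=8^\ell k$. Let $s_\ell$ be the frequency of ones in the block's first $N_\ell$ tosses. For $s\in[0,1]$, define

$$L_\ell(s,j):=e^{-2\delta_\ell}\min_{q\in J}\Big\{B_{k,f(q)}(j)\,e^{4^\ell k(s-q)^2}\Big\}.\tag{4}$$

This is a pessimistic estimate of the target probability, with a penalty for biases far from the observed frequency.

**Lemma 3.1 (Conservative estimates).** For all $\ell$, $j$ and $p\in J$,

$$\mathbb E[L_\ell(s_\ell,j)\mid s_{\ell+1}]\le L_{\ell+1}(s_{\ell+1},j),\qquad \mathbb E_pL_\ell(s_\ell,j)\le B_{k,f(p)}(j).$$

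Conditional laws given a frequency do not depend on $p$, so the simulator knows them.

### 3.2 Boundary-aware updates

**Opening step.** A block first reads $n\le N_\ell$ tosses and counts the number $S$ of ones. It selects $j$ and stops with probability $Q(j\mid S)$, where $\sum_jQ(j\mid S)\le1$. We call the kernel $Q$ *$\ell$-safe* if

$$\mathbb E[Q(j\mid S)\mid s_\ell]\le L_\ell(s_\ell,j)\quad\text{for every }j\text{ and every value of }s_\ell.\tag{5}$$

**Later steps.** A block that has not stopped proceeds through levels $i=\ell,\ell+1,\dots$. At level $i$ it extends its sample to $N_i$ tosses. Let $G_i(j)$ be the conditional probability, given $s_i$ alone, that $j$ was selected before level $i$. The block now selects $j$ and stops with probability

$$\frac{L_i(s_i,j)-G_i(j)}{\max\{1,\sum_{j'}L_i(s_i,j')\}-\sum_{j'}G_i(j')}.\tag{6}$$

Thus each step spends only the margin certified by (4).

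**Lemma 3.2 (Exactness).** For any $\ell$-safe opening, rule (6) is well defined. For every $p\in J$, the block stops almost surely and $j\sim\mathrm{Bin}(k,f(p))$. If $R(p)>0$, the probability that it is still running after level $i\ge\ell$ is at most $C2^{-i}$, where $C$ depends only on $J,f,p$.

The later levels are expensive, so the opening must succeed with probability close to one. We pass the empirical frequency through an approximate tangent line of $f$, even when the frequency falls outside $J$. We then add just enough Gaussian noise to match the target variance and shrink the resulting kernel slightly.

**Lemma 3.3 (Tangent opening).** Let $p$ be regular. There is $\ell_0$ such that the following holds for each $\ell\ge\ell_0$ and all $k\ge k_0(p,\ell)$. For every integer $n$ with

$$\kappa(p)+\tfrac12\ell^{-1/2}\le n/k\le\kappa(p)+2,$$

there is an $\ell$-safe kernel on $n$ tosses such that $\sum_jQ(j\mid S)\ge1-8\delta_\ell$ whenever $|S/n-p|\le\ell/\sqrt k$.

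### 3.3 Recycling randomness and choosing parameters

**Fair bits.** The rules above use only counts, so the order of the opening tosses is still available. Following Elias (1972), split the $\binom nS$ words with count $S$ into classes whose sizes are distinct powers of two. The index of the observed word within its class is a string of fair bits. If these run out, we apply von Neumann's procedure to fresh tosses, which are excluded from all counts. Each random choice uses inverse-CDF sampling and reads bits of a uniform variable until the outcome is determined.

**Parameters.** Epoch $t=0,1,\dots$ produces $m=2^t$ outputs. Let $\kappa_0:=\min\{1,\min_J\kappa_H\}>0$. Let $\hat p$ be the projection onto $J$ of the frequency in the first $\lfloor\kappa_0(m-1)\rfloor$ tosses of the whole input, or $p_-$ if there are none. Define

$$\hat\kappa:=\max\left\{\kappa_H(\hat p),\ \sup_{q\in J,\ |q-\hat p|\ge m^{-1/4}}\frac{D(f(\hat p)\|f(q))}{D(\hat p\|q)}\right\},\tag{7}$$

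where an empty supremum is zero. For a power of two $\ell\le t$, set

$$k=m/\ell,\qquad n=\lceil(\hat\kappa+\ell^{-1/2})k\rceil.$$

Call $\ell$ *feasible* if $n\le N_\ell$ and some $\ell$-safe kernel on $n$ tosses has mass at least $1-8\delta_\ell$ whenever $|S/n-\hat p|\le\ell/(2\sqrt k)$. Fix one such kernel in advance for each feasible triple $(t,\hat p,\ell)$.

> **Algorithm 1.** For $t=0,1,2,\dots$:
> 1. Compute $\hat p$ and $\hat\kappa$.
> 2. Choose the largest feasible $\ell$, with its $k,n,Q$. If none exists, use the default $\ell=1$, $k=n=m$, $Q=0$.
> 3. Run $\ell$ blocks on fresh tosses. In each block, apply $Q$ and then (6) until some $j$ is selected. Output a uniformly random word of length $k$ with $j$ ones.

Every block reads at least $\kappa_0k$ tosses. The tosses defining $\hat p$ have therefore been read before the epoch begins.

## 4 Theoretical Guarantees

We first bound the rate of every simulator and then determine where the bound is attained. The proofs are in Appendices B–E.

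### 4.1 Upper bound

**Theorem 4.1 (Two obstructions).** For every simulator, every $p\in J$ and every $r>R(p)$, we have $\mathbb E_p(K_N-rN)_+=O(1)$. In particular,

$$\limsup_N\mathbb E_pK_N/N\le R(p).$$

Where $f$ is differentiable, letting $q\to p$ in $\kappa_D$ gives a ratio of Fisher informations. Distant values of $q$ can give a strictly stronger bound, because an exact simulator must also reproduce exponentially rare events.

### 4.2 Attainment

**Theorem 4.2 (Optimal rate).** For every continuous $f:J\to(0,1)$, Algorithm 1 is a simulator. Its rate exists and equals $R(p)$ whenever $p$ is regular or $R(p)=0$. This covers almost every $p\in J$, and every $p$ if $f$ is differentiable.

The cost is the maximum of $\kappa_D$ and $\kappa_H$ because the same tosses serve both purposes. Their count supplies evidence, and their order supplies entropy.

**Theorem 4.3 (Flatness is necessary).** Suppose that $R(p)>0$ and $f$ is not flat at $p$. There is $\eta>0$ such that every simulator satisfies

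$$\liminf_N\mathbb E_pK_N/N\le(1-\eta)R(p).$$

### 4.3 The question of Nacu and Peres

**Corollary 4.4.** For continuous $f:J\to(0,1)$, the following are equivalent.

1. There are simulators with rates arbitrarily close to $H(p)/H(f(p))$, uniformly over $p\in J$.
2. One simulator has rate exactly $H(p)/H(f(p))$ at every $p\in J$.
3. The function $f$ is flat at every point of $J$, and
$$\frac{D(f(p)\|f(q))}{H(f(p))}\le\frac{D(p\|q)}{H(p)}\qquad\text{for all }p,q\in J.\tag{8}$$

*Proof.* Condition (8) says that $R=1/\kappa_H$. Theorem 4.2 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. Under statement 1, Theorem 4.1 forces $R=1/\kappa_H>0$, and Theorem 4.3 then forces flatness. ∎

## 5 Examples

For smooth $f$, the ratio defining $\kappa_D(p)$ is an average of

$$w_p(u):=\frac{\partial_uD(f(p)\|f(u))}{\partial_uD(p\|u)}$$

over $u$ between $p$ and $q$, with weight $|u-p|/(u(1-u))$. If $w_p$ is increasing, the supremum is therefore at $q=p_+$. At $p=p_+$, the formulas below are read as limits.

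**Squaring.** For $f(p)=p^2$, the function $w_p(u)=2(p+u)/(1+u)$ is increasing. Moreover,

$$2pH(p)-H(p^2)=(1-p)\big[(1+p)\log(1+p)+(1-p)\log(1-p)\big]\ge0.$$

Hence $\kappa_H(p)\le2p<4p/(1+p)=w_p(p)\le\kappa_D(p)$, and the optimal rate is

$$R(p)=\frac{D(p\|p_+)}{D(p^2\|p_+^2)}<\frac{H(p)}{H(p^2)}.$$

The obvious method tosses a second time only after a head, and has rate $1/(1+p)$. It is strictly suboptimal on every $J$, since $w_p(u)<1+p$ for $u<1$. For $J=[1/4,3/4]$ and $p=1/2$, the obvious rate is about $0.667$, the optimal rate $0.714$, and the entropy ratio $1.233$.

**Linear factories.** Let $f(p)=ap$ with $a>1$ and $p_+=(1-\varepsilon)/a$. Here $w_p(u)=a(1-u)/(1-au)$ is increasing and at least $a$, while $\kappa_H\le a$ by concavity. The optimal number of tosses per output is

$$\kappa(p)=\frac{D(ap\|1-\varepsilon)}{D(p\|(1-\varepsilon)/a)},\qquad \max_{p\in J}\kappa(p)=\frac{a-1+\varepsilon}{\varepsilon}.$$

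For comparison, Huber (2016) produces a single output with at most $9.5a/\varepsilon$ expected tosses.

**Noisy copies.** Let $f(p)=\beta+(1-2\beta)p$ with $0<\beta<1/2$. Data processing gives $\kappa_D\le1\le\kappa_H$, so the entropy ratio is attained on every $J$.

**A kink.** On $[1/4,3/4]$, the function $f(p)=\frac12+\frac1{10}|p-\frac12|$ also has $\kappa_D\le1\le\kappa_H$, using (1). It is not flat at $1/2$, so the entropy ratio cannot be approached there.

## 6 Conclusion

Entropy and relative entropy together determine the optimal rate of exact coin simulation at almost every bias. The rate is attained by a tangent approximation followed by updates that never exhaust more than a certified margin. This settles the rate question of Nacu and Peres for all continuous functions. We have not determined the best rate on the null set covered by Theorem 4.3, and we make no claim about computational efficiency.

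# Appendices

Throughout, $C$ is a positive constant that depends only on $J,f,p$ and may change between occurrences.

## A Related Work

**Bernoulli factories.** Nacu and Peres (2005) and Holtz et al. (2011) relate the smoothness of $f$ to the tail of the cost of one output. Consistent one-sided approximations are central to their work, and Łatuszyński et al. (2011) formulate them as reverse-time martingales. Rule (6) is a many-outcome version of that mechanism. The envelope (4) adds a tail bound at scale $k$ for $k$ outputs jointly. Huber (2016) and Mendo (2019) prove lower bounds for single outputs by statistical arguments.

**Randomness extraction.** Elias (1972) and Peres (1992) attain the entropy rate for fair outputs. We use Elias's extractor and the interval method of Han and Hoshi (1997).

**Comparison of experiments.** Ratios of relative entropies govern approximate conversion between pairs of states (Buscemi et al., 2019). Rényi divergences govern exact fixed-length conversion under two hypotheses (Mu et al., 2021). Our problem is exact, has variable length, and involves a continuum of hypotheses. The change of measure in Appendix E.1 is standard, and the Gaussian limits in Appendices C and E.2 follow Le Cam (1986).

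## B Exactness of a Block

### B.1 Proof of Lemma 3.1

Let $\Delta$ be the centered frequency in a binary sample of size $N$, drawn independently or without replacement. Hoeffding (1963) gives $\mathbb Ee^{u\Delta}\le e^{u^2/(8N)}$ in both cases. Averaging over $u\sim N(0,2\theta N)$ yields

$$\mathbb Ee^{\theta N\Delta^2}\le(1-\theta/2)^{-1/2}\le e^{\theta/2},\qquad0\le\theta\le1.\tag{9}$$

Given $s_{\ell+1}$, the first $N_\ell$ tosses are a sample without replacement. Use

$$(s_\ell-q)^2\le2(s_{\ell+1}-q)^2+2(s_\ell-s_{\ell+1})^2$$

and $4^\ell k=\delta_\ell N_\ell$. By (9) with $\theta=2\delta_\ell$, for every $q\in J$,

$$\mathbb E[L_\ell(s_\ell,j)\mid s_{\ell+1}]\le e^{-\delta_\ell}B_{k,f(q)}(j)\,e^{2\cdot4^\ell k(s_{\ell+1}-q)^2}.$$

Since $\delta_\ell=2\delta_{\ell+1}$, minimizing over $q$ proves the first claim. For the second, take $q=p$ in (4) and $\theta=\delta_\ell$ in (9). ∎

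### B.2 Proof of Lemma 3.2

*Step 1 (no overshoot).* We show by induction that $G_i(j)\le L_i(s_i,j)$. For $i=\ell$, this is (5).

Given this inequality, the numbers in (6) are nonnegative and sum to at most one. The denominator vanishes only if $\sum_jG_i(j)=1$, in which case the block has already stopped.

Let $G_i^+(j)$ be the conditional probability, given $s_i$, that $j$ has been selected by the end of level $i$. It equals $G_i(j)$ plus $1-\sum_{j'}G_i(j')$ times (6). Therefore

$$G_i^+(j)\le L_i(s_i,j),\qquad\sum_jG_i^+(j)=\min\Big\{1,\sum_jL_i(s_i,j)\Big\}.\tag{10}$$

Given $s_i$, the selections so far are independent of $s_{i+1}$. Thus $G_{i+1}(j)=\mathbb E[G_i^+(j)\mid s_{i+1}]$, and Lemma 3.1 completes the induction. Together with (10), that lemma also gives

$$\mathbb P_p(j\text{ is ever selected})\le B_{k,f(p)}(j).\tag{11}$$

*Step 2 (termination).* Since $(s-q)^2\ge\frac12(q-p)^2-(s-p)^2$,

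$$L_i(s_i,j)\ge e^{-2\delta_i-4^ik(s_i-p)^2}\min_{q\in J}\Big\{B_{k,f(q)}(j)e^{4^ik(q-p)^2/2}\Big\}.\tag{12}$$

We have $\mathbb E_p[4^ik(s_i-p)^2]\le\delta_i/4$. As $i\to\infty$, the minimum tends to $B_{k,f(p)}(j)$, because $q\mapsto B_{k,f(q)}(j)$ is continuous and positive on $J$. By (10), the block stops almost surely. Both sides of (11) then sum to one over $j$, so equality holds.

*Step 3 (tail bound).* Suppose (3) holds. Put $x=\sqrt k|q-p|$ and $z=(j-kf(p))/\sqrt k$. By (1)–(3), with $C_1=\max\{M,M^2\}/\mu$,

$$B_{k,f(q)}(j)\ge B_{k,f(p)}(j)e^{-C_1x^2-C_1|z|x}.$$

If $4^i\ge4C_1$, then $4^ix^2/2-C_1x^2-C_1|z|x\ge-C_1^2z^24^{-i}$. Insert this in (12), and use $e^{-u}\ge1-u$ and $\sum_jB_{k,f(p)}(j)z^2\le1/4$. This gives

$$\mathbb E_p\Big(1-\sum_jL_i(s_i,j)\Big)_+\le\tfrac94\delta_i+\tfrac14C_1^24^{-i}\le C2^{-i}.$$

By (10), the left side is the probability of still running. Enlarging $C$ covers the remaining values of $i$. ∎

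## C The Tangent Opening

### C.1 An auxiliary lemma

We include a short proof of the following density-ratio bound; see Dümbgen et al. (2021).

**Lemma C.1.** Draw $n\le N$ items without replacement from $N$ bits, of which $b$ are ones. The probability of seeing $S$ ones is at most $(1-\frac{n-1}N)^{-1}B_{n,b/N}(S)$.

*Proof.* When this probability is positive, its ratio to $B_{n,b/N}(S)$ is

$$\frac{\prod_{0\le i<S}(1-\frac ib)\prod_{0\le i<n-S}(1-\frac i{N-b})}{\prod_{0\le i<n}(1-\frac iN)}.$$

Sort the $n$ fractions subtracted in the numerator as $x_1\le\dots\le x_n$. At most $Nx+2$ of them are at most $x$, so $x_u\ge(u-2)/N$. The numerator is therefore at most $\prod_{i=0}^{n-2}(1-i/N)$. ∎

### C.2 Proof of Lemma 3.3

We first take $\ell$ large and then let $k\to\infty$. Constants $C$ do not depend on $\ell$, and all $o(1)$ terms are uniform over the allowed $n$. Write $\delta=\delta_\ell$.

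*Step 1 (the kernel).* Flatness provides slopes $\alpha=\alpha_k$ such that

$$\sqrt k\,\big(f(q)-f(p)\big)=\alpha h+o(1),\qquad h:=\sqrt k(q-p),\tag{13}$$

uniformly over $q\in J$ with $|h|\le\ell^2$. Put $\sigma^2=f(p)(1-f(p))$ and $\tau^2=kp(1-p)/n$.

For large $k$, there is $q\in J$ with $|h|=1$. At this point, (3) and (13) give $|\alpha|\le M+1$. Expanding $D(f(p)\|f(q))\le\kappa(p)D(p\|q)$ there gives

$$\alpha^2\tau^2\le\frac{k\kappa(p)}n\sigma^2+o(1).$$

Hence $v:=\sigma^2-\alpha^2\tau^2$ is at most $1/4$ and, for fixed $\ell$, is bounded away from zero.

With $x=\sqrt k(S/n-p)$ and $z=(j-kf(p))/\sqrt k$, define

$$Q(j\mid S):=\frac{e^{-6\delta}}{\sqrt k}\,\varphi_v(z-\alpha x)\,\mathbf 1\{|x|\le\ell,\ |z-\alpha x|\le\ell\}.$$

For $|x|\le\ell$, its total mass is $e^{-6\delta}\int_{-\ell}^{\ell}\varphi_v+o(1)$, by Riemann approximation. The omitted Gaussian tail is at most $2e^{-2\ell^2}\le\delta$. So the mass lies in $[1-8\delta,1]$ for large $k$.

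*Step 2 (reduction of safety).* For large $\ell$, we have $n<N_\ell$ and $(1-n/N_\ell)^{-1}\le e^\delta$. Lemma C.1 gives

$$\mathbb E[Q(j\mid S)\mid s_\ell=s]\le e^\delta\sum_SB_{n,s}(S)Q(j\mid S).$$

For $s\in[0,1]$ and $q\in J$, the inequality $u\le e^{u-1}$ and the AM–GM inequality give

$$\frac{B_{n,s}(S)}{B_{n,q}(S)}\le\exp\frac{(s-q)(S-nq)}{q(1-q)}\le\exp\big(4^\ell k(s-q)^2+\gamma(x-h)^2\big),$$

where $\gamma=(n/k)^2/(4^{\ell+1}\mu^2)\le C4^{-\ell}$. By (4), it now suffices to prove that, for all $q\in J$ and all $j$,

$$\Gamma(q,j):=\frac{\sum_SB_{n,q}(S)e^{\gamma(x-h)^2}Q(j\mid S)}{B_{k,f(q)}(j)}\le e^{-3\delta}.\tag{14}$$

Only $|x|\le\ell$ and $|z|\le(M+2)\ell$ need be considered, since otherwise $Q=0$.

*Step 3 (nearby biases).* Suppose $|h|\le\ell^2$. For large $\ell$, we have $\gamma(x-h)^2\le C\ell^44^{-\ell}\le\delta$. The de Moivre–Laplace local limit theorem and (13) give, uniformly on these bounded ranges,

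$$B_{n,q}(S)=(1+o(1))\frac{\sqrt k}n\varphi_{\tau^2}(x-h),\qquad B_{k,f(q)}(j)=\frac{1+o(1)}{\sqrt k}\varphi_{\sigma^2}(z-\alpha h).$$

The values of $x$ have spacing $\sqrt k/n$, and

$$\int_{\mathbb R}\varphi_{\tau^2}(x-h)\varphi_v(z-\alpha x)\,dx=\varphi_{\sigma^2}(z-\alpha h).$$

The right side is bounded away from zero for fixed $\ell$. Riemann approximation on $[-\ell,\ell]$ therefore yields $\Gamma(q,j)\le e^{-5\delta}(1+o(1))$. This proves (14) for large $k$.

*Step 4 (distant biases).* Suppose $|h|>\ell^2$. Apply (2) to compare both binomial probabilities in (14) with their values at $p$. By (3) and the bounds on $x$ and $z$, the two logit terms total at most $C\ell|h|\le Ch^2/\ell$. Also $(x-h)^2\le4h^2$. Finally, (1) gives

$$nD(p\|q)-kD(f(p)\|f(q))\ge\big(n/k-\kappa(p)\big)\,kD(p\|q)\ge\ell^{-1/2}h^2.$$

Consequently,

$$\Gamma(q,j)\le\Gamma(p,j)\exp\big(-(\ell^{-1/2}-C/\ell-4\gamma)h^2\big)\le\Gamma(p,j)$$

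for large $\ell$. Step 3 applies to $q=p$, which proves (14). ∎

## D Optimal Rate (Proof of Theorem 4.2)

*Step 1 (exactness with recycled bits).* Condition on everything read before a block, which fixes its parameters. We may regard its counting tosses and its von Neumann tosses as coming from two independent tapes, since the role of each toss is decided before it is read.

Given $S$ and the length $A$ of the Elias string, that string is uniform on $\{0,1\}^A$. Appending the von Neumann bits therefore gives an infinite fair sequence independent of all the block's counts. Lemma 3.2 applies, so the block returns $k$ i.i.d. $\mathrm{Ber}(f(p))$ bits conditionally on the past. Hence Algorithm 1 is a simulator.

If $R(p)=0$, the rate is zero by Theorem 4.1. From now on, let $p$ be regular.

*Step 2 (the parameters converge).* Put $Z=\sqrt m|\hat p-p|$. Hoeffding's inequality gives $\mathbb P(Z>u)\le Ce^{-u^2/C}$, uniformly in $t$. By Borel–Cantelli, almost surely $|\hat p-p|\le m^{-1/3}$ for all large $t$.

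On each of $J$ and $f(J)$, we have $|\partial_xD(x\|y)|\le|x-y|/\mu$. By (1), $\sqrt{D(x\|y)}$ is therefore Lipschitz in $x$, uniformly in $y$.

Replace $\hat p$ by $p$ in a ratio in (7). By (3), the square roots of its numerator and denominator change by $O(m^{-1/3})$. The square root of the denominator is at least of order $m^{-1/4}$, and the ratio at $p$ is at most $\kappa_D(p)$. So the square root of the ratio changes by $O(m^{-1/12})$, uniformly in $q$. Every fixed $q\ne p$ eventually enters the supremum. Thus $\hat\kappa\to\kappa(p)$ almost surely.

Write $\ell_t,k_t,n_t$ for the chosen parameters, and fix a power of two $\ell\ge\ell_0$. For large $t$, Lemma 3.3 shows that $\ell$ is feasible whenever $Z\le\ell/2$ and $|\hat\kappa-\kappa(p)|\le\frac12\ell^{-1/2}$. Hence $\limsup_t\mathbb P(\ell_t<\ell)\le Ce^{-\ell^2/C}$. Since $\ell$ can be arbitrarily large,

$$\ell_t\to\infty\ \text{ and }\ n_t/k_t\to\kappa(p)\ \text{ in probability},\qquad\sup_tn_t/k_t<\infty\ \text{ a.s.}\tag{15}$$

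*Step 3 (later levels are negligible).* Condition on the history before epoch $t$, and drop the subscripts. If the default is not used and $Z\le\ell/4$, an opening fails with probability at most

$$8\delta_\ell+\mathbb P\big(|S/n-p|>\ell/(4\sqrt k)\big)\le8\delta_\ell+2e^{-\kappa_0\ell^2/8}\le C2^{-\ell}.$$

In the other cases, the bound $C2^{4Z-\ell}$ holds trivially. Together with Lemma 3.2, this shows that a block reaches level $i\ge\ell$ with conditional probability at most $C2^{4Z-i}$.

Let $W_t$ be the number of counting tosses read after the openings in epoch $t$. By subadditivity of $u\mapsto u^{1/6}$,

$$\mathbb E[W_t^{1/6}\mid\text{past}]\le C\ell\sum_{i\ge\ell}(8^ik)^{1/6}2^{4Z-i}\le Cm^{1/6}\,2^{4Z}\,\ell2^{-\ell/2}.$$

The variables $2^{4Z}$ are uniformly integrable. The bounded variables $\ell_t2^{-\ell_t/2}$ tend to zero in probability. Hence $\mathbb EW_t^{1/6}=o(2^{t/6})$.

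*Step 4 (extra fair bits are negligible).* Inverse-CDF sampling among $d$ outcomes needs more than $u$ bits with probability at most $d2^{-u}$, for integer $u$. The positive part of its excess over $\log_2d$ bits thus has mean at most $3$.

By Lemma 3.2, a block makes at most $C$ stopping decisions in expectation, each with at most $k+2$ outcomes. It then chooses among $\binom kj\le e^{kH(j/k)}$ words. Its demand $U$ for fair bits therefore satisfies

$$\mathbb E\big(U\log2-kH(j/k)\big)_+\le C\log(k+2).$$

For the supply $A$, distinctness of the class sizes gives $\mathbb P(A<\log_2\binom nS-u\mid S)\le2^{1-u}$. Since $\binom nS\ge e^{nH(S/n)}/(n+1)$,

$$\mathbb E\big(nH(S/n)-A\log2\big)_+\le C\log(n+2).$$

These bounds hold conditionally on the past, under which both $j$ and $S$ are binomial. Moreover, $|H(u)-H(x)|\le C|u-x|$ for $u\in[0,1]$ and $x\in\{p,f(p)\}$.

The block needs $(U-A)_+$ von Neumann bits, each costing $1/(p(1-p))$ tosses in expectation. If $V_t$ counts these tosses in epoch $t$, Wald's identity and the bound $\mathbb EU\le Ck$ give

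$$\mathbb E[V_t/m\mid\text{past}]\le C\min\Big\{1,\ \big(\kappa_H(p)-n/k\big)_++\frac{\sqrt k+\sqrt n}k\Big\}.$$

By (15) and $k_t\ge2^t/t$ for $t\ge1$, the right side tends to zero in probability. Thus $\mathbb EV_t=o(2^t)$.

*Step 5 (conclusion).* Steps 3 and 4, subadditivity and Jensen's inequality give

$$\mathbb E\Big(\sum_{u\le t}(W_u+V_u)\Big)^{1/6}=o(2^{t/6}).$$

All tosses outside the openings, through epoch $t$, therefore number $o_{\mathbb P}(2^t)$.

Suppose that output number $b$ falls in epoch $t$, so $2^t\le b<2^{t+1}$. The openings needed to produce it use at most

$$\kappa(p)(b+k_t)+\sum_{u\le t}2^u\,|n_u/k_u-\kappa(p)|$$

tosses. By (15), $k_t=o_{\mathbb P}(b)$. The sum is also $o_{\mathbb P}(b)$: for each fixed $d$, its last $d$ terms are $o_{\mathbb P}(b)$, and the rest total at most $2^{t-d+1}$ times an almost surely finite supremum.

The first $b$ outputs thus need at most $\kappa(p)b+o_{\mathbb P}(b)$ inputs. It follows that $\mathbb P_p(K_N\ge rN)\to1$ for every $r<R(p)$, so $\liminf_N\mathbb E_pK_N/N\ge R(p)$. Theorem 4.1 supplies the reverse inequality. ∎

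## E Obstructions

### E.1 Proof of Theorem 4.1

Let $k\ge rN$ be an integer and $E=\{K_N\ge k\}$. The first $N$ inputs determine $E$, and on $E$ they determine the first $k$ outputs. We show that $\mathbb P_p(E)\le3e^{-ck}$ for some $c>0$ independent of $N$ and $k$. Summing over $k$ then proves the theorem. Since $r>R(p)$, one of two cases applies.

*Case 1: $r\kappa_D(p)>1$.* Choose $q\in J$ with $\xi:=D(f(p)\|f(q))-D(p\|q)/r>0$. Let $\Lambda$ be the log-likelihood ratio of $p$ against $q$ for the first $N$ inputs. Let $\Lambda'$ be that of $f(p)$ against $f(q)$ for the first $k$ outputs. Exactness at $q$ gives

$$\mathbb E_p[\mathbf 1_Ee^{\Lambda'-\Lambda}]=\mathbb E_q[\mathbf 1_Ee^{\Lambda'}]\le1.$$

Since $\mathbb E_p\Lambda'-\mathbb E_p\Lambda\ge\xi k$,

$$\mathbb P_p(E)\le e^{-\xi k/3}+\mathbb P_p(\Lambda'<\mathbb E_p\Lambda'-\xi k/3)+\mathbb P_p(\Lambda>\mathbb E_p\Lambda+\xi k/3).$$

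Under $\mathbb P_p$, each log-likelihood ratio is a sum of bounded i.i.d. variables. Hoeffding's inequality and $N\le k/r$ give the claim.

*Case 2: $r\kappa_H(p)>1$.* Let $I$ and $I'$ be the negative log-probabilities of the first $N$ inputs and the first $k$ outputs. On $E$, the input word forces the output word, so $I'\le I$. But

$$\mathbb E_pI'-\mathbb E_pI\ge k\big(H(f(p))-H(p)/r\big),$$

and the bracket is positive. Hoeffding's inequality for the two sums again gives the claim. ∎

### E.2 Proof of Theorem 4.3

Put $\rho=R(p)/2$. It suffices to show that

$$\beta:=\sup_{\text{simulators}}\ \liminf_N\mathbb P_p(K_N\ge\rho N)<1.$$

Indeed, for $r>R(p)$,

$$K_N/N\le\rho+(r-\rho)\mathbf 1\{K_N\ge\rho N\}+(K_N/N-r)_+.$$

Theorem 4.1 and $r\downarrow R(p)$ then give the result with $\eta=(1-\beta)/2$. Suppose, for a contradiction, that $\beta=1$.

*Step 1 (three nearby biases).* Since $f$ is not flat at $p$, there are $c>0$ and arbitrarily small radii $r$ with $\omega_p(r)\ge2cr$. Choose simulators $\mathcal A_i$ and such radii $r_i\to0$ so that, with $N_i=\lceil r_i^{-2}\rceil$ and $k_i=\lceil\rho N_i\rceil$, the event $E_i=\{K_{N_i}\ge k_i\}$ for $\mathcal A_i$ satisfies $\mathbb P_p(E_i)\to1$.

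Let $q_i^-,q_i^+$ be the endpoints of $J\cap[p-r_i,p+r_i]$. On this interval, $f$ differs somewhere from its chord by at least $\omega_p(r_i)/2$. So there is $q_i^0=w_iq_i^-+(1-w_i)q_i^+$, with $w_i\in[0,1]$, such that

$$|f(q_i^0)-w_if(q_i^-)-(1-w_i)f(q_i^+)|\ge cr_i.\tag{16}$$

*Step 2 (Gaussian limits).* Let $X_i$ and $Y_i$ be the sums of the first $N_i$ inputs and the first $k_i$ outputs, standardized under $\mathbb P_p$. Pass to a subsequence on which $(X_i,Y_i)\Rightarrow(X,Y)$ and $w_i\to w$. Both $X$ and $Y$ are standard normal. By (3), we may also assume that, for $\bullet\in\{-,0,+\}$,

$$\frac{\sqrt{N_i}\,(q_i^\bullet-p)}{\sqrt{p(1-p)}}\to h^\bullet,\qquad\frac{\sqrt{k_i}\,(f(q_i^\bullet)-f(p))}{\sqrt{f(p)(1-f(p))}}\to g^\bullet.$$

Then $h^0=wh^-+(1-w)h^+$, whereas (16) gives $g^0\ne wg^-+(1-w)g^+$.

Fix $\bullet$ and omit it. The likelihood ratio of $q_i$ against $p$ for the first $N_i$ inputs is bounded in $L^2(\mathbb P_p)$. By (2), it equals $e^{hX_i-h^2/2+o_{\mathbb P}(1)}$. Hence $\mathbb P_{q_i}(E_i)\to1$, and for bounded continuous $\psi$,

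$$\mathbb E_{q_i}[\psi(Y_i)\mathbf 1_{E_i}]\to\mathbb E[e^{hX-h^2/2}\psi(Y)].$$

Exactness at $q_i$ implies that $Y_i\Rightarrow N(g,1)$ under $\mathbb P_{q_i}$. The same limit therefore equals $\mathbb E[e^{gY-g^2/2}\psi(Y)]$. We conclude that, almost surely,

$$\log\mathbb E[e^{h^\bullet X}\mid Y]=g^\bullet Y+\tfrac12\big((h^\bullet)^2-(g^\bullet)^2\big).$$

*Step 3 (contradiction).* By the conditional Hölder inequality, $h\mapsto\log\mathbb E[e^{hX}\mid Y]$ is convex. Applying this at $h^-,h^0,h^+$ shows that

$$\big(g^0-wg^--(1-w)g^+\big)\,Y$$

is almost surely bounded above by a constant. This is impossible, since the coefficient is nonzero and $Y$ is standard normal. ∎
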